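# THE MINIMAX RISK OF NONPARAMETRIC REGRESSION UNDER A MIXTURE OF SUPERSMOOTH BERKSON AND CLASSICAL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dose-response studies the covariate is often affected by a Berkson error and a classical error at once, and both are commonly taken to be normal. We determine the asymptotic minimax risk, including the constant, for estimating the regression function in this model. The error densities are known and supersmooth, and the regression function is bounded and has a bounded $k$th derivative. The design density is unknown and ranges over a nonparametric class with a polynomial lower bound in the tails. The answer is the same for binary responses, for additive noise and for noiseless responses. It shows that the two errors do not act additively. For normal errors with variances $\sigma_B^2,\sigma_C^2>0$, the risk is governed by an effective variance equal to $4\sigma_C^2$ if $\sigma_B^2\le2\sigma_C^2$, and to $\sigma_B^4/(\sigma_B^2-\sigma_C^2)$ otherwise. For smooth designs, therefore, an arbitrarily small normal Berkson error raises the required sample size, asymptotically, to its fourth power. Further Berkson error costs nothing to first order until it makes up two thirds of the total error variance. By contrast, the regression on the latent proxy becomes estimable at a polynomial rate without smoothness assumptions, and we find the exact exponent.

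**Keywords**: Berkson errors, Deconvolution, Errors in variables, Favard constant, Minimax lower bound, Radiation dosimetry, Supersmooth errors.

**Short Title**: Minimax Risk with Mixed Measurement Errors

# 1 INTRODUCTION

Suppose that a response $Y$ depends on a dose $X$, that $X$ is scattered about a proxy $L$, and that $L$ is recorded inaccurately as $W$:

$$E(Y\mid X)=g(X)\,,\qquad X=L+U_B\,,\qquad W=L+U_C\,. \tag{1.1}$$

The variables $L$, $U_B$ and $U_C$ are independent. The Berkson error $U_B$ and the classical error $U_C$ have known densities $f_B$ and $f_C$, while the design density $f_L$ is unknown. The aim is to estimate $g$ from independent copies of $(W,Y)$. Reeves et al. (1998) used such a model for residential radon, and Mallick et al. (2002) for fallout from nuclear tests.

Carroll, Delaigle and Hall (2007) gave a nonparametric estimator for (1.1). They estimate $a(x)=E(Y\mid L=x)$ by a ratio of deconvolution estimators and then remove the Berkson error. For ordinary smooth errors their upper bound is the classical rate multiplied by a degrading factor. They contrast this with density estimation, where a Berkson error improves the rate (Delaigle, 2007), and they leave lower bounds open. In their application, however, both errors are normal. Their argument then multiplies a first-stage error, of the order of a power of $1/\log n$, by $\exp(\sigma_B^2/2h^2)$, where $h$ is a bandwidth. This yields only a power of $1/\log\log n$.

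More is known when just one error is present. Fan and Truong (1993) found optimal rates for classical errors. Comte and Taupin (2005) constructed adaptive ratio estimators, whose rates are limited by the smoothness of the design; they raised the question of optimality when the regression is the smoother of the two functions. Pure Berkson errors were treated by Delaigle, Hall and Qiu (2006) and Meister (2010). In the mixed model, Yin et al. (2013) obtained upper bounds by Tikhonov regularization. Sharp constants are available for supersmooth density deconvolution (Efromovich, 1997; Butucea and Tsybakov, 2004). We know of no result that identifies the minimax risk in (1.1) when both errors are supersmooth.

In this paper we identify it, for bounded $g$ with $|g^{(k)}|\le M$ and for the heavy-tailed design classes of Section 3.2. With two normal errors, the minimax mean absolute error is asymptotic to

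$$\Gamma_kM\Big(\frac{\sigma_*^2}{\log n}\Big)^{k/2},\qquad \sigma_*^2=\begin{cases}4\sigma_C^2&\text{if }0<\sigma_B^2\le2\sigma_C^2\,,\\[2pt] \sigma_B^4/(\sigma_B^2-\sigma_C^2)&\text{if }\sigma_B^2\ge2\sigma_C^2>0\,,\end{cases} \tag{1.2}$$

where $\Gamma_k$ is Favard's constant. The sample size needed for a given accuracy is exponential in $\sigma_*^2$, so this quantity determines the difficulty of the problem. One would expect it to equal $\sigma_B^2+\sigma_C^2$, but it is always larger. It does not even tend to $\sigma_C^2$, its value for smooth designs without Berkson error, as $\sigma_B\to0$. The cause is an interaction between the two errors that passes through the unknown design. At the same time, the Berkson error allows $a$ to be estimated at the rate $n^{-\sigma_B^2/(2\sigma_*^2)+o(1)}$, however rough $g$ and $f_L$ may be, and that exponent is optimal.

Section 2 introduces an estimator that avoids division by an estimate of $f_L$. Section 3 states the results, for general supersmooth errors and with extra observations of $W$ permitted. Section 4 shows that the interaction disappears if the Berkson error is absent or of Laplace type and the design is smooth. Upper bounds are proved in Section 5 and lower bounds in Section 6.

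# 2 RESIDUAL METHOD

Let $\mathcal G_0$ be the set of measurable functions from $\mathbb R$ to $[0,1]$. For an integer $k\ge1$, let $\mathcal G_k(M)$ consist of those members whose $(k-1)$th derivative is Lipschitz with constant $M>0$. Given $(L,U_B,U_C)$, the response has distribution $Q\{g(X),\cdot\}$. Here $Q(y,\cdot)$, $0\le y\le1$, is a fixed Markov kernel with mean $y$ and uniformly bounded variance. This covers Bernoulli and Poisson responses. It also covers $Y=g(X)+\eta$, where $\eta$ is independent, centred and of finite variance, and may be zero.

We observe $W_1,\ldots,W_n$ and the first $m\le n$ responses $Y_1,\ldots,Y_m$. The usual case is $m=n$.

Write $\phi^{\rm Ft}(t)=\int e^{itx}\phi(x)\,dx$, and let $f_{-B}$ be the density of $-U_B$. For $\gamma\in\mathcal G_0$ put $a_\gamma=\gamma*f_{-B}$. Then $a=a_g$, and we set $b=af_L$.

The method uses a frequency $\omega$, a positive integrable weight $\chi$ and a kernel $K$, all specified in Section 3.2. Fix $\epsilon\in(0,1/7)$ and put $\omega_j=(1-j\epsilon)\omega$. Define deconvolution estimators of $b$ and $f_L$ by

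$$\widehat b^{\rm Ft}(t)=\frac{I(|t|\le\omega_1)}{m\,f_C^{\rm Ft}(t)}\sum_{j=1}^mY_je^{itW_j},\qquad \widehat f_L^{\rm Ft}(t)=\frac{I(|t|\le2\omega_2)}{n\,f_C^{\rm Ft}(t)}\sum_{j=1}^ne^{itW_j}. \tag{2.1}$$

The second cut-off is about twice the first. For a candidate $\gamma$, form the weighted residual

$$\widehat S_\gamma=\{\chi\,(\widehat b-a_\gamma\widehat f_L)\}^{\rm Ft},$$

and let $\|\cdot\|_\omega$ denote the norm of $L_2[-\omega_2,\omega_2]$. Choose $\tilde g\in\mathcal G_0$ to minimize the convex function $\gamma\mapsto\|\widehat S_\gamma\|_\omega$, to within $1/n$. For a measurable choice, take the first acceptable member of a sequence that is dense in $\mathcal G_0$ for local $L_1$ convergence. With $K_t(x)=tK(tx)$, our estimators are

$$\widehat a=\tilde g*f_{-B}\,,\qquad \widehat g=\tilde g*K_{\omega_6}\,. \tag{2.2}$$

They do not depend on $Q$ or $M$. Fitting a regression through a criterion corrected by Fourier methods is an idea that appears, for parametric $g$, in Taupin (2001) and Butucea and Taupin (2008).

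# 3 THEORETICAL PROPERTIES

## 3.1 Discussion of the Interaction Between the Errors

The following heuristic explains the results and is not used in the proofs. Suppose that $|f_Z^{\rm Ft}|$ behaves like $\exp(-\Phi_Z)$, for $Z=B,C$. A ripple of frequency $t$ in $g$ is damped by both errors. It can be seen in the responses if $\frac12\log m$ exceeds

$$\Lambda_0(t)=\Phi_B(t)+\Phi_C(t)\,. \tag{3.1}$$

However, the responses reflect the product $af_L$, rather than $a$. Let $g$ have a second ripple, of frequency $u<t$, which the Berkson error damps less. Let $f_L$ have a ripple of frequency $t+u$ and relative size $\exp\{\Phi_B(u)-\Phi_B(t)\}$. The product of these two has a component of frequency $t$ that mimics the first ripple. To separate the two explanations we must detect the ripple in $f_L$. To do so for every $u$, we need $\frac12\log n$ to exceed

$$\Lambda(t)=\max_{0\le u\le t}\{\Phi_B(t)-\Phi_B(u)+\Phi_C(t+u)\}\,. \tag{3.2}$$

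The ripple in $f_L$ is exponentially small, so bounds on the derivatives of $f_L$ do not exclude it. Similar mixing of frequencies is used in microscopy, where a known illumination pattern doubles the resolution (Gustafsson, 2000). Here an unknown pattern can halve it.

This argument concerns only conditional means. The two ripples in $g$ also produce a low-frequency term in $g^2$, which the conditional variance of $Y$ could reveal. The main step of the lower bound, Lemma 6.2, removes such terms from all functions of $g$ at once.

## 3.2 Notation and Assumptions

Limits are taken as $m\to\infty$, uniformly in $n\ge m$. Let $\Phi_B(t)=c_B|t|^\beta$ and $\Phi_C(t)=c_C|t|^\alpha$, where $\alpha,\beta,c_B,c_C>0$. We assume of the errors that

> (a) for $Z=B,C$, the function $f_Z^{\rm Ft}$ has no real zeros and is infinitely differentiable outside a bounded interval; as $|t|\to\infty$, $\log|f_Z^{\rm Ft}(t)|\sim-\Phi_Z(t)$, and each derivative of $f_Z^{\rm Ft}$ is bounded in modulus by $\exp[-\{1+o(1)\}\Phi_Z(t)]$; and (b) $E|U_B|^{s_0}<\infty$ for some $s_0\in(0,1]$. (3.3)

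Normal, logistic, Student and symmetric stable distributions satisfy (3.3).

Define $\Lambda_0$ and $\Lambda$ by (3.1) and (3.2). Both are continuous, and $\Lambda\ge\Lambda_0$. Writing $u=vt$ in (3.2) shows that, for $0<c<1$,

$$\Lambda(ct)\le c^{\min(\alpha,\beta)}\Lambda(t)\,, \tag{3.4}$$

and the same holds for $\Lambda_0$. In particular, both are strictly increasing. We take

$$\omega=\min\big\{\Lambda_0^{-1}(\tfrac12\log m),\ \Lambda^{-1}(\tfrac12\log n)\big\}\,. \tag{3.5}$$

The design density belongs to a class $\mathcal F$ with two properties. The first is used only for upper bounds:

> all $f\in\mathcal F$ satisfy $f\ge f_{\min}$, where either (a) $f_{\min}(x)=C_1(1+|x|)^{-\xi}$, with $C_1>0$ and $\xi>1$; or (b) $U_B$ is centred normal, and $f_{\min}$ is positive and continuous with $\log f_{\min}(x)=o(x^2)$ as $|x|\to\infty$. (3.6)

The second is used only for lower bounds:

> there are a density $f_0\asymp(1+|x|)^{-\xi_0}$ with compactly supported Fourier transform, an integer $J\ge0$ and a number $\rho>0$, such that $\mathcal F$ contains every density $f_0(1+v)$ with $\max_{0\le j\le J}\sup|v^{(j)}|\le\rho$. (3.7)

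Condition (3.6)(a) is the tail condition of Carroll, Delaigle and Hall (2007), with finite exponent.

For an example, take all densities above $C_1(1+|x|)^{-\xi}$, where this function has integral less than 1. To check (3.7), normalize the function and convolve it with a sufficiently concentrated Schwartz density whose Fourier transform has compact support. Sufficiently large bounds on any finite number of derivatives may be added to the definition of this class. The same check applies to the densities within any given relative distance of a Student density.

In case (3.6)(a), let $\chi$ be the convolution of $f_{\min}$ with a Schwartz density whose Fourier transform has compact support, so that $\chi\asymp f_{\min}$. In case (3.6)(b), let $\chi(x)=\exp(-\kappa x^2)$, where $\kappa>0$ is sufficiently small, depending on $\epsilon$ and the error distributions.

Favard's constant is

$$\Gamma_k=\frac4\pi\sum_{j=0}^\infty\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}\,,$$

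so that $\Gamma_1=\pi/2$ and $\Gamma_2=\pi^2/8$. We take $K$ to be a real Schwartz function, with $K^{\rm Ft}$ supported in $(-1,1)$, such that

$$\sup|g-g*K_t|\le(\Gamma_k+\epsilon)Mt^{-k}\qquad\text{for all }t>0\text{ and }g\in\mathcal G_k(M)\,. \tag{3.8}$$

Its existence is shown in Section 5.1. Finally, $\mathcal R$ is any nonempty compact set, possibly a single point.

## 3.3 Properties in the Mixed Error Case

Infima below are over all estimators, including those that use knowledge of $Q$.

**Theorem 3.1.** *If* (3.3), (3.6) *and* (3.7) *hold, then for each response kernel $Q$ as in Section 2,*

$$\inf_{\check g}\ \sup_{g\in\mathcal G_k(M),\,f_L\in\mathcal F}E\sup_{x\in\mathcal R}|\check g(x)-g(x)|=\{1+o(1)\}\,\Gamma_kM\omega^{-k}. \tag{3.9}$$

*The estimator $\widehat g$ at* (2.2) *attains this risk up to a factor that tends to 1 as $\epsilon\to0$.*

**Theorem 3.2.** *Under the same conditions,*

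$$\inf_{\check a}\ \sup_{g\in\mathcal G_0,\,f_L\in\mathcal F}E\sup_{x\in\mathcal R}|\check a(x)-a(x)|=\exp[-\{1+o(1)\}\Phi_B(\omega)]\,. \tag{3.10}$$

*The same is true with $\mathcal G_k(M)$ in place of $\mathcal G_0$. The estimator $\widehat a$ at* (2.2) *attains the exponent up to a factor that tends to 1 as $\epsilon\to0$.*

The right-hand sides do not involve $Q$. Observing $g(X)$ exactly is therefore no better, to first order, than observing a binary response. Nor do they involve $J$, $\rho$ or $f_{\min}$. A class of very smooth densities, all close to one another, is as hard as a class with no smoothness.

To interpret (3.9), let $m=n$ and define $\omega_C$ by $\Phi_C(\omega_C)=\frac12\log n$. This is the resolution permitted by the classical error alone. If $\alpha>\beta$, as for a logistic Berkson error and a normal classical error, then $\Lambda(t)\sim\Phi_C(2t)$. Hence $\omega\sim\omega_C/2$, whatever the size of the Berkson error. If $\alpha<\beta$, then $\Lambda\sim\Phi_B$, and the classical error has no first-order effect. If $\alpha=\beta=1$, then $\Lambda(t)=\{c_C+\max(c_B,c_C)\}t$.

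The error distributions are fixed in these statements, and the limits are not uniform as $c_B\to0$. Designs with normal or lighter tails are not covered by the theorems. For normal $U_B$ and designs with a normal lower bound, Remark 5.1 shows that the order $\omega^{-k}$ is still attained. We have not determined the constant in that case.

## 3.4 Normal Errors

**Corollary 3.3.** *Let $U_B$ and $U_C$ be centred normal with positive variances, assume* (3.6) *and* (3.7)*, and define $\sigma_*^2$ as at* (1.2)*. Then*

$$\omega^2=\min\Big(\frac{\log m}{\sigma_B^2+\sigma_C^2},\ \frac{\log n}{\sigma_*^2}\Big)\,.$$

*If $m=n$, the minimax risk for $g$ is asymptotic to $\Gamma_kM(\sigma_*^2/\log n)^{k/2}$, and that for $a$ equals $n^{-\sigma_B^2/(2\sigma_*^2)+o(1)}$.*

Indeed, $2\Lambda(t)/t^2$ is the maximum of $\sigma_B^2(1-v^2)+\sigma_C^2(1+v)^2$ over $0\le v\le1$. It is attained at $v=1$ if $\sigma_B^2\le2\sigma_C^2$, and at $v=\sigma_C^2/(\sigma_B^2-\sigma_C^2)$ otherwise.

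Consider equal variances, the division adopted by Carroll, Delaigle and Hall (2007) for the Nevada thyroid data. Then $\sigma_*^2$ is twice the total error variance. The first-order risk for $g$ would be unchanged if $\sigma_B^2$ were doubled, or divided by a thousand. It would also be unchanged if the response were recorded for only $n^{1/2}$ of the $n$ subjects. Conversely, a study with $m$ responses gains from further measurements of $W$ alone until there are about $m^2$ of them. Only then do the variances add.

The curve $a$ gives the mean response when the proxy is set to a given level, for example by regulating an ambient concentration. With equal variances and $m=n$, its minimax rate is $n^{-1/8+o(1)}$. The rate improves to $n^{-1/4+o(1)}$ when the Berkson share of the variance is two thirds. Without Berkson error we have $a=g$, and the rate is logarithmic. The improvement found by Delaigle (2007) for densities thus has a counterpart in regression.

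# 4 RATIO METHOD FOR LAPLACE-TYPE BERKSON ERRORS

Suppose now that $1/f_B^{\rm Ft}$ is a polynomial of degree $d\ge0$. A Laplace error has $d=2$, and $d=0$ means that $U_B=0$. In this case the estimator of Carroll, Delaigle and Hall (2007) is sharp for smooth designs, provided that its kernels are chosen suitably.

Let $m=n$, put $\omega_j=(1-j\epsilon)\omega_C$, and let $\mathcal S$ be the set of points within distance 1 of $\mathcal R$. Define $\widehat b$ and $\widehat f_L$ as at (2.1), with both indicators replaced by $\zeta(t/\omega_1)$. Here $\zeta$ is smooth, even and supported in $[-1,1]$, and equals 1 on $[-\omega_2/\omega_1,\omega_2/\omega_1]$. For a constant $c_0>0$, put

$$\widehat g=q*\{1_{\mathcal S}\,\widehat b/\max(\widehat f_L,c_0)\}\,,\qquad q^{\rm Ft}(t)=K^{\rm Ft}(t/\omega_2)/f_{-B}^{\rm Ft}(t)\,. \tag{4.1}$$

**Theorem 4.1.** *Let $f_B$ be as above, let $f_C$ satisfy* (3.3)(a)*, and let $m=n$. Assume that $\mathcal F$ satisfies* (3.7)*, that its members are at least $c_0$ on $\mathcal S$, and that their derivatives of orders $0,\ldots,k+d+1$ are uniformly bounded. Then the left-hand side of* (3.9) *is asymptotic to $\Gamma_kM\omega_C^{-k}$. The estimator* (4.1) *attains this risk up to a factor that tends to 1 as $\epsilon\to0$.*

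The example following (3.7), with bounded derivatives, satisfies the conditions of both Theorem 3.1 and Theorem 4.1. Over that class, and with normal classical error, a Laplace Berkson error of any size has no first-order cost. With a normal Berkson error of variance $0<\sigma_B^2\le2\sigma_C^2$, on the other hand, we need $n^{4+o(1)}$ observations to achieve the accuracy that $n$ observations would give without it.

# 5 PROOFS OF THE UPPER BOUNDS

Below, $C$ and $c$ denote positive constants that do not depend on $m$, $n$, $g$ or $f_L$. The spectrum of a bounded function is the support of its distributional Fourier transform.

## 5.1 The Kernel

Property (3.8) is a form of the classical theorem of Favard, Akhiezer and Krein. We derive it from the Bohr–Favard inequality (see Hörmander, 1954): if $h$ and $h^{(k)}$ are bounded and the spectrum of $h$ avoids $(-1,1)$, then $\|h\|_\infty\le\Gamma_k\|h^{(k)}\|_\infty$.

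Let $\mathcal V$ be the space of real Schwartz functions whose Fourier transforms have compact support in $(-1,1)$. Take $K^0\in\mathcal V$ with Fourier transform equal to 1 near the origin. All moments of $\delta_0-K^0$ vanish, where $\delta_0$ is the Dirac mass. Therefore this measure has an integrable $k$-fold primitive $D$. For $S\in\mathcal V$, the kernel $K=K^0+S^{(k)}$ satisfies $g-g*K=g^{(k)}*(D-S)$.

Suppose that $|u|\le1$ and that $u$ annihilates $\mathcal V$. Then $h=D*u(-\cdot)$ has no spectrum in $(-1,1)$, and $h^{(k)}=u(-\cdot)$. Hence $\int Du=h(0)\le\Gamma_k$. By the Hahn–Banach theorem, $\|D-S\|_1\le\Gamma_k+\epsilon$ for some $S\in\mathcal V$. Rescaling gives (3.8).

## 5.2 The Residual

Put $\nu_j=\exp\{-\Phi_B(\omega_j)\}$, so that $\nu_j/\nu_{j+1}\le\exp(-c\omega^\beta)$ and $1/n\le\nu_0$.

For real integrable $\phi$, let $A_\phi(\tau)$ be its $L_1$ distance from the real integrable functions with spectrum in $[-\tau,\tau]$. Applying a smooth cut-off to $\phi^{\rm Ft}$ shows that, for large $\tau$,

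$$A_\phi(\tau)^2\le C\int_{|t|>\tau-1}\big\{|\phi^{\rm Ft}|^2+|(\phi^{\rm Ft})'|^2\big\}\,.$$

Consequently

$$A_{f_{-B}}(\tau)\le\exp[-\{1+o(1)\}\Phi_B(\tau)]\,,\qquad A_\chi(\tau)+A_{\chi^2}(\tau)\le C\exp\{-H\Phi_B(\tau)\}\,. \tag{5.1}$$

The constant $H$ can be as large as we wish. This is immediate in case (3.6)(a), where $\chi$ has compact spectrum. In case (3.6)(b) it is achieved by taking $\kappa$ small. We require in particular that $H\epsilon^\beta>2$.

If $h$ is bounded and has spectrum in $[-\sigma,\sigma]$, then

$$|(\phi h)^{\rm Ft}(t)|\le\|h\|_\infty A_\phi(\tau)\qquad\text{for }|t|\ge\sigma+\tau\,, \tag{5.2}$$

because the transform vanishes at such $t$ when $\phi$ is replaced by an approximant.

For $0<c<1$, approximate $f_{-B}$ by a function with spectrum in $[-c|u|,c|u|]$ and apply (5.2). This gives

$$|(\chi a_\gamma)^{\rm Ft}(u)|\le CA_{f_{-B}}(c|u|)+CA_\chi\{(1-c)|u|\}\,.$$

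Fix $\delta>0$ so small that $\nu_2^{1-2\delta}\le\nu_3$. Taking $c$ close to 1 and $H$ large, we obtain

$$\sup_{\gamma\in\mathcal G_0}|(\chi a_\gamma)^{\rm Ft}(u)|\le C\exp\{-(1-\delta)\Phi_B(u)\}\,. \tag{5.3}$$

Let $e_b(t)$ and $e_f(t)$ be the root mean squared errors of the two transforms at (2.1). Each transform is unbiased below its cut-off, and its error is at most 1 above it. Uniformly in $|t|\le2\omega$, we have $1/|f_C^{\rm Ft}(t)|\le\exp\{\Phi_C(t)+o(\omega^\alpha)\}$. Since $\frac12\log m\ge\Lambda_0(\omega)$, it follows that

$$e_b(t)\le C\nu_0\qquad\text{for }|t|\le\omega_1\,. \tag{5.4}$$

Next, let $|t|,|u|\le\omega_2$. By (3.2),

$$\Phi_C(t-u)\le\Lambda(\omega_2)-\Phi_B(\omega_2)+\Phi_B(u)\,.$$

By (3.4) and (3.5), $\frac12\log n\ge\Lambda(\omega_2)+c\omega^\alpha$. Thus $e_f(t-u)\le\nu_2\exp\{\Phi_B(u)\}\le1$ for large $\omega$. This also shows that $e_f\le1$ everywhere. Hence, for $|t|\le\omega_2$ and all real $u$,

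$$e_f(t-u)\le\min[1,\ \nu_2\exp\{\Phi_B(u)\}]\,. \tag{5.5}$$

Put $S_\gamma=\{\chi(a-a_\gamma)f_L\}^{\rm Ft}$. By (5.3), for every $\gamma$, $|\widehat S_\gamma(t)-S_\gamma(t)|$ is at most

$$C\int|\chi^{\rm Ft}(u)|\,|\widehat b^{\rm Ft}-b^{\rm Ft}|(t-u)\,du+C\int e^{-(1-\delta)\Phi_B(u)}\,|\widehat f_L^{\rm Ft}-f_L^{\rm Ft}|(t-u)\,du\,. \tag{5.6}$$

For $|t|\le\omega_2$ we bound the root mean square of each term by Minkowski's inequality. Split the first integral at $|u|=\epsilon\omega$, and use (5.4), (5.1) and $|\chi^{\rm Ft}(u)|\le A_\chi(|u|)$. This gives the bound $C\nu_0$. For the second integral, use (5.5) and $\min(1,x)\le x^{1-2\delta}$. This gives $C\nu_2^{1-2\delta}\le C\nu_3$.

Let $V$ denote the $\|\cdot\|_\omega$ norm of (5.6). Then $EV\le C\omega^{1/2}\nu_3\le C\nu_4$. Since $S_g=0$, the definition of $\tilde g$ implies that

$$\|S_{\tilde g}\|_\omega\le2V+\nu_0\,. \tag{5.7}$$

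## 5.3 Upper Bound in Theorem 3.2

Put $\Delta=a-\widehat a$. By (5.1) there is a real $q$, with spectrum in $[-\omega_3,\omega_3]$, such that $\|f_{-B}-q\|_1\le C\nu_4$. Define

$$\Delta_0=(g-\tilde g)*q\,,\qquad P=\chi^2\Delta_0\,,\qquad I=\int\chi^3\Delta_0^2f_L\,.$$

Then $\|\Delta-\Delta_0\|_\infty\le C\nu_4$. Since $\chi\le Cf_L$, we have $\|P\|_2^2\le CI$. By (5.1) and (5.2),

$$\int_{|t|>\omega_2}|P^{\rm Ft}(t)|\,dt\le C\int_{\epsilon\omega}^\infty A_{\chi^2}(\tau)\,d\tau\le C\nu_0^2\,. \tag{5.8}$$

Now write

$$I=\frac1{2\pi}\int\overline{P^{\rm Ft}}\,S_{\tilde g}+\int\chi^3\Delta_0(\Delta_0-\Delta)f_L\,.$$

Split the first integral at $|t|=\omega_2$, noting that $S_{\tilde g}$ is bounded. The Cauchy–Schwarz inequality, (5.7) and (5.8) give

$$I\le CI^{1/2}(V+\nu_4)+C\nu_0^2\,.$$

Therefore $I^{1/2}\le C(V+\nu_4)$. Fourier inversion and (5.8) also give $\|P\|_\infty\le C\omega^{1/2}I^{1/2}+C\nu_0^2$. Hence

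$$T\equiv\sup_x\chi(x)^2|\Delta(x)|\qquad\text{satisfies}\qquad ET\le C\nu_5\,. \tag{5.9}$$

The weight $\chi$ is bounded away from zero on $\mathcal R$, and $\epsilon$ is arbitrary. This proves the upper bound in (3.10).

## 5.4 Upper Bound in Theorem 3.1

In view of (3.8), it suffices to show that

$$E\sup_{\mathcal R}|(g-\tilde g)*K_{\omega_6}|=o(\omega^{-k})\,. \tag{5.10}$$

*Case (3.6)(a).* We use Wiener's lemma for Beurling algebras (Reiter and Stegeman, 2000, Chapter 1). It states that if $\int(1+|x|)^{s_0}|\phi|<\infty$ and $\phi^{\rm Ft}$ has no zeros on a compact set, then on that set $1/\phi^{\rm Ft}$ is the transform of a function with the same integrability.

Let $\zeta$ be smooth and compactly supported, and equal to 1 near all points where $f_{-B}^{\rm Ft}$ is not smooth. Define $q_1$ and $q_2$ by

$$q_1^{\rm Ft}=\zeta\,K^{\rm Ft}(\cdot/\omega_6)/f_{-B}^{\rm Ft}\,,\qquad q_2^{\rm Ft}=(1-\zeta)\,K^{\rm Ft}(\cdot/\omega_6)/f_{-B}^{\rm Ft}\,.$$

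Wiener's lemma gives $\int(1+|y|)^{s_0}|q_1|\le C$. By (3.3)(a), each derivative of $q_2^{\rm Ft}$ is bounded by $\nu_6^{-1}\exp\{o(\omega^\beta)\}$. Since $q_2^{\rm Ft}$ is supported in $[-\omega,\omega]$, a bound of the same form holds for $\int(1+|y|)^j|q_2|$, for each $j$.

We have $(g-\tilde g)*K_{\omega_6}=\Delta*(q_1+q_2)$. Split this convolution at $|y|=R\ge1$, using $|\Delta|\le T\chi^{-2}$ inside and $|\Delta|\le1$ outside. Its supremum over $\mathcal R$ is then at most

$$\nu_6^{-1}\exp\{o(\omega^\beta)\}\,(R^{2\xi}T+R^{-j})+CR^{-s_0}.$$

Take $R^{4\xi}=\nu_6/\nu_5$, and take $j$ large. By (5.9), the expected value is $O\{\exp(-c\omega^\beta)\}$.

*Case (3.6)(b).* For $\mu\in(2\kappa,3\kappa)$ put $\tau=1+2\mu\sigma_B^2$ and $w_\mu(y)=\exp(-\mu y^2/\tau)$. By solving a Vandermonde system we find a fixed linear combination $w$, of $k$ such functions, with $|1-w(y)|\le Cy^{2k}$. Then $\|K_{\omega_6}(1-w)\|_1=O(\omega^{-2k})$. It is therefore enough to prove (5.10) with $K_{\omega_6}w_\mu$ in place of $K_{\omega_6}$.

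A Gaussian integral shows that $e^{-ity}w_\mu(y)=(q_t*f_{-B})(y)$, where

$$q_t(y)=\tau^{1/2}\exp\{-\mu y^2-i\tau ty+\tau\Phi_B(t)\}\,.$$

Since $|\Delta(x)|\le T\exp(2\kappa x^2)$ and $\mu>2\kappa$, we have $\sup_{\mathcal R}|\Delta*q_t|\le CT\exp\{\tau\Phi_B(t)\}$. Writing $K_{\omega_6}$ as a Fourier integral, we deduce that

$$\sup_{\mathcal R}|(g-\tilde g)*(K_{\omega_6}w_\mu)|\le C\omega T\exp\{(1+6\kappa\sigma_B^2)\Phi_B(\omega_6)\}\,. \tag{5.11}$$

For small $\kappa$, (5.9) shows that the expected value is $O\{\exp(-c\omega^2)\}$. This proves (5.10).

**Remark 5.1.** Suppose that $U_B$ is centred normal and that only $f_L\ge C_1\exp(-\kappa x^2)$ is known, for a fixed $\kappa$. With $\chi=\exp(-\kappa x^2)$, (5.1) holds for some $H>0$, and (5.3) holds with some positive constant in place of $1-\delta$. Bounds (5.4) and (5.5) are unchanged. Each bound on $EV$, on the integral at (5.8) and on $ET$ then becomes $C\exp(-c\omega^2)$. Replacing $\omega_6$ by a small multiple of $\omega$ in (2.2) and (5.11) gives risk $O(\omega^{-k})$ for $\widehat g$.

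## 5.5 Upper Bound in Theorem 4.1

Here $\omega=\omega_C$. By partial fractions, $t^jf_{-B}^{\rm Ft}(t)$ is the transform of a finite measure for $j\le d$. Thus $a$ and $b$ have $k+d$ uniformly bounded derivatives.

The stochastic errors of $\widehat b$ and $\widehat f_L$ are $O(n^{-c})$ in expected supremum norm, and the bias of $\widehat f_L$ is $O(\omega^{-k-d-1})$. The function $r=b-E\widehat b$ is $O(\omega^{-k-d})$ and has no spectrum in $(-\omega_2,\omega_2)$, so that $q*r=0$. On $\mathcal S$, therefore,

$$\widehat b/\max(\widehat f_L,c_0)=a-r/f_L+O(\omega^{-k-d-1})$$

in expected supremum norm.

For each $j\ge0$ we have $\int|y|^j|q|=O(\omega^{d-j})$. For $x\in\mathcal R$ we have $1_{\mathcal S}(x-y)/f_L(x-y)=1/f_L(x)+O(|y|)$. Hence, uniformly on $\mathcal R$,

$$q*(1_{\mathcal S}\,r/f_L)=O(\omega^{-k-1})\,,\qquad q*(1_{\mathcal S}\,a)=q*a+O(\omega^{-k-1})\,.$$

Since $q*a=g*K_{\omega_2}$, the result follows from (3.8).

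# 6 PROOFS OF THE LOWER BOUNDS

## 6.1 Two Models

Fix integers $p,N\ge1$. Let $\lambda\to\infty$ and $0\le\delta\to0$, and let $x_1$ be any real number. All bounds below are uniform in $x_1$.

Let $h_+$ and $h_-$ be smooth, real, $2\pi$-periodic functions with $|h_\pm'|\le\frac12$. Write $\Theta_\pm$ for the inverse of $\theta\mapsto\theta+h_\pm(\theta)$, and put $G_\pm(\theta)=\pm\cos\{p\Theta_\pm(\theta)\}$. In the model labelled $\pm$, the design density is

$$f_\pm(x)=f_0(x)\,[1\pm2\delta\cos\{N\lambda(x-x_1)\}]\,, \tag{6.1}$$

and we observe $W$ together with $Z=G_\pm\{\lambda(X-x_1)\}$. For large $\lambda$ the functions $f_\pm$ are densities, because $f_0^{\rm Ft}$ has compact support. In both models, $g(X)$ will be the same function of $Z$.

Define complex measures $c_j^\pm$ on $[-1,1]$ by

$$c_j^\pm(\psi)=\frac1{2\pi}\int_0^{2\pi}\psi\{G_\pm(\theta)\}e^{-ij\theta}d\theta=\frac1{2\pi}\int_0^{2\pi}\psi(\pm\cos p\theta)\,e^{-ij(\theta+h_\pm)}(1+h_\pm')\,d\theta\,. \tag{6.2}$$

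With respect to the arcsine distribution, these measures have densities bounded in modulus by $\frac32$. The density of $c_0^\pm$ is at least $\frac12$. We identify the measures with their densities. Put $B_j=f_B^{\rm Ft}(j\lambda)$ and

$$d_j^\pm=B_jc_j^\pm\pm\delta\,(B_{j-N}\,c_{j-N}^\pm+B_{j+N}\,c_{j+N}^\pm)\,. \tag{6.3}$$

**Lemma 6.1.** *If $f_C$ satisfies* (3.3)(a)*, the likelihood ratio between the two distributions of $(W,Z)$ is uniformly*

$$1+O\Big(\sum_j\|d_j^+-d_j^-\|_\infty\,\epsilon_j\Big)\,,$$

*where $\epsilon_0=1$ and, uniformly in $j\ne0$, $\epsilon_j\le\exp[-\{1+o(1)\}\Phi_C(j\lambda)]$.*

*Proof.* Let $F_j(w)=\int f_0(x)e^{ij\lambda(x-x_1)}f_C(w-x)\,dx$. Take a smooth, compactly supported $\zeta$ that equals 1 on the support of $f_0^{\rm Ft}$. For $j\ne0$, the function $F_j$ is unchanged if $f_C$ is replaced by the function $k_j$ with transform $\zeta(t+j\lambda)f_C^{\rm Ft}(t)$. By (3.3)(a),

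$$\int(1+|u|)^{\xi_0}|k_j(u)|\,du\le\exp[-\{1+o(1)\}\Phi_C(j\lambda)]\,.$$

Moreover, $f_0(w-u)\le C(1+|u|)^{\xi_0}f_0(w)$ and $f_0\le CF_0$. Hence $|F_j|\le\epsilon_jF_0$, with $\epsilon_j$ as stated.

For bounded $\psi$, the product $E\{\psi(Z)\mid L=x\}\,f_\pm(x)/f_0(x)$ is a bounded periodic function of $\lambda(x-x_1)$, with Fourier coefficients $d_j^\pm(\psi)$. Integrate its Fejér means against $f_0(x)f_C(w-x)$ and pass to the limit. This shows that $(W,Z)$ has density $\sum_jd_j^\pm(z)F_j(w)$ with respect to the product of Lebesgue measure and the arcsine distribution. Since $\delta\to0$ and $\sum_{j\ne0}\epsilon_j\to0$, this density eventually exceeds $F_0(w)/4$. The lemma follows. $\square$

## 6.2 Cancelling the Low Frequencies

**Lemma 6.2.** *Assume that $f_B$ satisfies* (3.3)(a)*. Fix integers $1\le r\le p-2$, and put $N=p+r$ and*

$$\delta=\exp\big[\Phi_B\{(r+\tfrac12)\lambda\}-\Phi_B\{(p-\tfrac12)\lambda\}\big]\,. \tag{6.4}$$

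*For large $\lambda$, the functions $h_\pm$ can be chosen so that $d_j^+=d_j^-$ for all $|j|<N$. Moreover, $h_\pm$ and each of their derivatives tend uniformly to zero as $\lambda\to\infty$.*

*Proof.* We test the measures against the Chebyshev polynomials $T_s$. For $s=0$ there is nothing to prove, since $d_j^\pm(1)=I(j=0)$ when $|j|<N$.

Let $\mathcal A$ be the Banach algebra of functions $h=\sum_lh_le^{il\theta}$ with norm $\sum_l2^{|l|}|h_l|$. This norm controls the supremum of each derivative. Let $\mathcal Y$ be the space of complex sequences $(y_s)_{s\ge1}$ with norm $\sum_s2^{sp}|y_s|$. For $h\in\mathcal A$ define

$$R_j(h)=\int_\theta^{\theta+h(\theta)}e^{-iju}du=e^{-ij\theta}\sum_{l\ge1}\frac{(-ij)^{l-1}h^l}{l!}\,,$$

$$\Psi_j(h)_s=\frac1{2\pi}\int_0^{2\pi}\sin(sp\theta)\,R_j(h)\,d\theta\,.$$

For fixed $j$, the map $\Psi_j:\mathcal A\to\mathcal Y$ is Lipschitz on bounded sets. Let $\Psi_j^0$ be its linear part, obtained by keeping only the term $l=1$. The remainder $\Psi_j-\Psi_j^0$ vanishes at the origin, and has Lipschitz constant $O(R)$ on the ball of radius $R\le1$.

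We have $e^{-ij(\theta+h)}(1+h')=e^{-ij\theta}+R_j(h)'$ and $T_s(\pm\cos p\theta)=(\pm1)^s\cos(sp\theta)$. Integration by parts in (6.2) therefore gives

$$\frac{c_j^\pm(T_s)}{sp}=(\pm1)^s\Big\{\frac{I(|j|=sp)}{2sp}+\Psi_j(h_\pm)_s\Big\}\,. \tag{6.5}$$

Regard the left-hand side as an element $C_j^\pm$ of $\mathcal Y$. Put $D_j=C_j^+-C_j^-$ and $S_j=C_j^++C_j^-$. By (6.3), we must solve

$$B_jD_j+\delta\,(B_{j-N}S_{j-N}+B_{j+N}S_{j+N})=0\,,\qquad 0\le j<N\,. \tag{6.6}$$

The equations for negative $j$ follow by complex conjugation.

We first construct a right inverse for the linear part. For $s\ge1$ and $0<j<p$, put

$$h^{(0,s)}=2\sin(sp\theta)\,,\qquad h^{(j,s)}=2i\,e^{i(j-p)\theta}\,\frac{\sin(sp\theta)}{\sin(p\theta)}\,,\qquad h^{(-j,s)}=\overline{h^{(j,s)}}\,.$$

These are trigonometric polynomials with norms at most $C2^{sp}$. We claim that

$$\Psi_{j'}^0(h^{(j,s)})_{s'}=I(j'=j,\ s'=s)\qquad\text{for }|j|,|j'|<p\,. \tag{6.7}$$

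The integral vanishes unless $j'\equiv j$ modulo $p$, and the case $j=0$ is then immediate. Let $0<j<p$. If $j'=j-p$, the integrand is odd. If $j'=j$, the even part of the integrand is $2\sin(s'p\theta)\sin(sp\theta)$. Negative $j$ are handled by conjugation. This proves (6.7).

As unknown, take $z=(\tau_0,\ldots,\tau_{p-1},\sigma_1,\ldots,\sigma_r)\in\mathcal Y^N$, with $\tau_0$ real. Put $\tau_{-j}=\bar\tau_j$ and $\sigma_{-j}=\bar\sigma_j$, and let $\sigma_j=0$ for the remaining $|j|<p$. Define

$$h_\pm=\frac12\sum_{|j|<p}\ \sum_{s\ge1}(\pm1)^s(\sigma_{j,s}\pm\tau_{j,s})\,h^{(j,s)}.$$

These functions are real, and depend on $z$ through bounded real-linear maps into $\mathcal A$. By (6.5) and (6.7), for $|j|<p$ we have $D_j=\tau_j$ and $S_j=\sigma_j$, up to remainders of the type described above.

For $0\le j<p$, divide (6.6) by $B_j$, so that $D_j$ has coefficient 1. Since $N\pm j\ge r+1$, the logarithms of the moduli of the other two coefficients are at most

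$$c_B\lambda^\beta\big\{(r+\tfrac12)^\beta-(r+1)^\beta+(p-1)^\beta-(p-\tfrac12)^\beta+o(1)\big\}\to-\infty\,.$$

For $p\le j<N$, divide (6.6) by $\delta B_{j-N}$ and conjugate, so that $S_{N-j}$ has coefficient 1. Here $1\le N-j\le r$. One of the other coefficients has modulus $|B_{N+j}/B_{N-j}|$, which tends to zero. The logarithm of the modulus of the last is at most

$$c_B\lambda^\beta\big\{(p-\tfrac12)^\beta-p^\beta+r^\beta-(r+\tfrac12)^\beta+o(1)\big\}\to-\infty\,.$$

The equation with $j=0$ is real. Thus (6.6) takes the form

$$z=\mathcal Q(z)+\mathcal E_\lambda(z)$$

in the real Banach space of unknowns. The map $\mathcal Q$ does not depend on $\lambda$ and vanishes at the origin. On a sufficiently small fixed ball it has Lipschitz constant at most $\frac14$, and $|h_\pm'|\le\frac12$. On that ball, both the supremum and the Lipschitz constant of $\mathcal E_\lambda$ tend to zero. The contraction mapping theorem gives a solution with $\|z\|\to0$. Since polynomials determine measures on $[-1,1]$, the lemma is proved. $\square$

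## 6.3 Completion of the Proofs

Fix $\epsilon\in(0,1)$, and choose $\lambda$ so that $p\lambda=(1+\epsilon)\omega$. By (3.5), at least one of the following two cases occurs.

*Case 1: $\Lambda_0(\omega)=\frac12\log m$.* Take $p=1$, $h_\pm=0$ and $\delta=0$. Then $d_0^+=d_0^-$, and $\|d_j^+-d_j^-\|_\infty\le C|B_j|$. By Lemma 6.1 and (3.4), the likelihood ratio differs from 1 by at most

$$\exp[-\{1+o(1)\}\Lambda_0(\lambda)]=o(m^{-1/2})\,.$$

The remaining $n-m$ values of $W$ have the same distribution in the two models.

*Case 2: $\Lambda(\omega)=\frac12\log n$.* Use the models of Lemma 6.2. For $|j|\ge N$ and large $\lambda$ we have $|B_j|\le\delta$, and so $\|d_j^+-d_j^-\|_\infty\le C\delta$. By Lemma 6.1, the likelihood ratio differs from 1 by at most $\exp[-\{1+o(1)\}\Xi]$. Here, with $t=p\lambda$ and $v=r/p$,

$$\Xi=c_Bt^\beta\Big\{\Big(1-\frac1{2p}\Big)^\beta-\Big(v+\frac1{2p}\Big)^\beta\Big\}+c_Ct^\alpha(1+v)^\alpha.$$

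Every point of $[0,1]$ lies within $2/p$ of an admissible value of $v$. Given $\epsilon'>0$, uniform continuity therefore lets us fix $p$ so large that, for each $t$, some $r$ gives

$$\Xi\ge\Lambda(t)-\epsilon'\Lambda_0(t)\ge(1-\epsilon')\Lambda(t)\,.$$

This $r$ may depend on $n$, but it takes only finitely many values. Choose $\epsilon'$ so that $(1-\epsilon')(1+\epsilon)^{\min(\alpha,\beta)}>1$. By (3.4), the likelihood ratio is then $1+o(n^{-1/2})$.

In both cases, the $\chi^2$ divergence between the two distributions of $(W_1,\ldots,W_n,Z_1,\ldots,Z_m)$ tends to zero. Also, $f_\pm\in\mathcal F$ for large $\lambda$, by (3.7), since $\delta\lambda^J\to0$.

It remains to choose the regression functions. The Euler spline

$$\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(k+1)}}{(2j+1)^{k+1}}\cos\{(2j+1)\theta\}$$

equals $\Gamma_k$ at the origin, and its $k$th derivative has modulus 1 almost everywhere. A Fejér mean of sufficiently high order can be written as $\Pi(\cos\theta)$, where $\Pi$ is an odd polynomial with $\Pi(1)>\Gamma_k-\epsilon$. This mean has $k$th derivative bounded by 1 and a nonzero first harmonic. Put

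$$g_\pm(x)=\tfrac12+(1-\epsilon)M(p\lambda)^{-k}\,\Pi\big[G_\pm\{\lambda(x-x_1)\}\big]\,.$$

As $\lambda\to\infty$, the function $\Pi\{G_\pm(\theta)\}$ and its first $k$ derivatives converge uniformly to those of $\pm\Pi(\cos p\theta)$. Hence $g_\pm\in\mathcal G_k(M)$ for large $\lambda$.

In both models $g_\pm(X)=\frac12+(1-\epsilon)M(p\lambda)^{-k}\Pi(Z)$. The responses are therefore generated from the $Z_j$ by the same Markov kernel, whatever the choice of $Q$. It follows that the total variation distance between the two distributions of the observed data tends to zero. By Le Cam's two-point inequality, any estimator of a real parameter has maximal mean absolute error at least $\frac12+o(1)$ times the distance between its two values.

For Theorem 3.1, take $x_1\in\mathcal R$. Then

$$\tfrac12\{g_+(x_1)-g_-(x_1)\}=\{1+o(1)\}\,(1-\epsilon)(1+\epsilon)^{-k}\,\Pi(1)\,M\omega^{-k}.$$

Letting $\epsilon\to0$ gives the lower bound in (3.9).

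For Theorem 3.2, note that $a_{g_+}-a_{g_-}$ is a continuous periodic function of $\lambda(x-x_1)$. Its $p$th Fourier coefficient is

$$(1-\epsilon)M(p\lambda)^{-k}B_p\{c_p^+(\Pi)-c_p^-(\Pi)\}\,,$$

and the factor in braces has a nonzero limit. Therefore

$$\sup|a_{g_+}-a_{g_-}|\ge\exp[-\{1+o(1)\}(1+\epsilon)^\beta\Phi_B(\omega)]\,.$$

Choose $x_1$ so that this supremum is attained in $\mathcal R$, and let $\epsilon\to0$. This gives the lower bound in (3.10), over $\mathcal G_k(M)$ and hence over $\mathcal G_0$.

For Theorem 4.1, use the models of Case 1 with $\lambda=(1+\epsilon)\omega_C$. Lemma 6.1 makes no assumption about $U_B$, and $|B_j|\le1$. The likelihood ratio is therefore $1+o(n^{-1/2})$, and the argument given for Theorem 3.1 applies.
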